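# Multilevel Haar Nuclear Norms with Instance-Optimal Mean Absolute Error for Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery theorems for the Haar nuclear norm (HNN) concern images whose wavelet subbands have exactly low rank. This paper gives guarantees for arbitrary images, by comparison with any reference whose subbands are incoherent. The subbands may have different ranks, and the transform may have many levels, provided that the coarsest subband remains a tall matrix. Entries are observed at random. Their number must exceed the parameter count of the reference by a logarithmic factor, with a squared logarithm of entries per band. HNN completion then has mean absolute error at most an absolute constant times the root mean square residual of the reference on the observed entries. Under joint incoherence, the robust HNN model comes within a factor $1+o(1)$ of the reference's mean absolute error on clean data as the oversampling grows, and it tolerates independent impulse and Gaussian noise. The completion bound allows the residual to depend on the mask. In that form it fails for every $\ell_q$ loss with $q>1$.

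**Index Terms.** Matrix completion, hyperspectral image restoration, Haar wavelet, instance optimality.

## I. Introduction

A multiband image with $n$ pixels and $S$ bands can be stored as a matrix $M\in\mathbb R^{n\times S}$. Given its entries on a set $\Omega$, inpainting solves

$$\min_X R(X)\quad\text{s.t.}\quad \mathscr P_\Omega(X)=\mathscr P_\Omega(M),$$

where $\mathscr P_\Omega$ sets the other entries to zero. Robust denoising replaces the constraint by an $\ell_1$ penalty.

Xu, Yu, Peng, Cao and Meng [1] take $R$ to be the sum of the nuclear norms of the four Haar subbands. They observe that singular values decay at different speeds in different subbands, and they report large gains on real imagery. They also state exact recovery theorems for matrix completion (MC) and robust principal component analysis (RPCA).

Two gaps separate those theorems from the observations. Firstly, real subbands have full rank, so exact recovery does not apply. Even for the ordinary nuclear norm, the standard bound for an arbitrary residual loses a factor $\sqrt S$ [2]. Secondly, the theorems use one rank for all subbands, so they show no benefit from splitting the image. This paper addresses both gaps, and its contributions are as follows.

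(1) HNN is extended to several levels, and its completion model is shown to be stable against arbitrary residuals with an absolute constant, in mean absolute error. The reference must be incoherent, and each subband costs its own rank times its own size. The sample size can be far smaller than the number of pixels.

(2) Under an additional joint incoherence condition, the robust model is shown to compete with the reference in mean absolute error. One inequality covers missing entries, model error and independent noise.

(3) Two limits are proved. The completion bound, uniform over residuals, fails for every $\ell_q$ loss with $q>1$. When there are many bands and sufficiently tall subbands, it also fails if the subband weights are changed by more than a logarithmic factor.

## II. Related Work

### A. Low-rank models

*1) Exact recovery:* Hariri [3] and Yan et al. [4] showed that nuclear norm minimization completes a $\mu$-incoherent rank-$r$ matrix from $O(\mu rn\log n)$ entries. This matches the lower bound of [5]. Exact recovery under sparse corruption is treated in [6], [7].

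*2) Stable recovery:* Candès and Plan [2] proved the bound with the factor $\sqrt S$ and asked whether completion admits estimates as good as those under restricted isometry. Krahmer and Stöger [8] showed that a dimension factor is present in the geometry of the descent cone. Sharper bounds hold for independent sub-Gaussian noise and well-conditioned matrices [9]. For a fixed residual, Kelner et al. [10] give a different algorithm that loses $r^{1.5+o(1)}$ and uses about $nr^{2+o(1)}$ entries. Foygel and Srebro [11] bound the mean absolute error without incoherence, but with an additive term that does not vanish with the residual.

### B. Low-rank models combined with smoothness

Correlated total variation [12], [13] and the modified nuclear norm [14] apply nuclear norms to filtered images. Their recovery theorems, like those of [1], assume exact low rank.

### C. Sources of the proofs

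Instance optimality comes from compressed sensing [15], and absorbing a residual into an equality constraint follows [16]. Lemma 2 combines the Rademacher bounds used in [11] with the projection step used for $\ell_1$ subspace sampling in [17]. Lemma 3 adapts the averaged certificate of [4], including its choice of moments, to Haar subbands. The main new step is Lemma 2, which controls the error in $\ell_1$ by its component normal to the low-rank model.

## III. Preliminaries

### A. Matrix operations

Entries are indexed by $i=(x,s)$, with pixel $x$ and band $s$. The symbols $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_q$ denote the spectral, nuclear, Frobenius and entrywise $\ell_q$ norms. Put

$$|X|_q=(nS)^{-1/q}\|X\|_q,\qquad L=\lceil\log(3nS)\rceil .$$

Thus $|X|_1$ is the mean absolute value and $|X|_2$ is the root mean square.

Each entry belongs to $\Omega$ independently with probability $p\in(0,1]$, and $m=pnS$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

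### B. Haar wavelet transform

Let both sides of the image be divisible by $2^d$. The aligned $2^d\times2^d$ squares are called *tiles*, and their number is $N=n/4^d$. Throughout, the depth $d\ge0$ is assumed to satisfy

$$N\ge\max\{S,L\}.\tag{1}$$

The $d$-level Haar transform has $3d+1\le3L$ subbands $b$, with $b=0$ the approximation. Subband $b$ consists of $n_b$ orthonormal Haar functions, the rows of $H_b\in\mathbb R^{n_b\times n}$. Their supports are squares that partition the image and refine the tiles. On its support, each takes the values $\pm\sqrt{\theta_b}$, where $\theta_b=n_b/n$.

Let $P_b=H_b^TH_b$, and let $I_c$ be the coordinate projection onto tile $c$. Then

$$\sum_bP_b=I,\qquad\sum_b\theta_b=1,\qquad P_bI_c=I_cP_b,\qquad\|P_be_x\|^2=\theta_b .$$

## IV. Multilevel Haar Nuclear Norm

### A. Motivation

A coarse subband has few coefficients, so a high rank is affordable there. A fine subband is expensive, but it often carries little energy. To exploit this, the penalty should make it equally costly to fit an isolated observation with a Haar function from any subband. That requirement gives the weights below.

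### B. Multilevel Haar nuclear norm

**Definition 1.** The $d$-level HNN and its dual norm are

$$\|X\|_{\rm HNN}=\sum_b\sqrt{\theta_b}\,\|H_bX\|_*,\qquad\|Y\|_\circ=\max_b\theta_b^{-1/2}\|H_bY\| .$$

For $d=0$ this is the nuclear norm, and for $d=1$ it is half the norm of [1]. Each subband has rank at most $S$, so Cauchy–Schwarz gives

$$\|X\|_{\rm HNN}\le\sqrt S\,\|X\|_F .\tag{2}$$

### C. HNN based matrix completion

The HNN-MC model is

$$\min_X\|X\|_{\rm HNN}\quad\text{s.t.}\quad\mathscr P_\Omega(X)=\mathscr P_\Omega(M).\tag{3}$$

### D. HNN based robust principal component analysis

For a corrupted observation $O$ of $M$, possibly with missing entries, the HNN-RPCA model is

$$\min_X\|X\|_{\rm HNN}+\lambda\|\mathscr P_\Omega(O-X)\|_1 .\tag{4}$$

For $d=1$, and with $p=1$ in (4), these are the two models of [1].

## V. Theory of Recovery Guarantee

The guarantees compare a solution with a *reference* $M_0$, which is unknown to both models. Write the compact singular value decomposition $P_bM_0=U_b\Sigma_bV_b^T$, of rank $r_b\ge0$.

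**Definition 2.** Let

$$u_b=\max_c\|I_cU_b\|_F^2,\qquad v_b=\max_s\|V_b^Te_s\|^2,\qquad G_0=\sum_b\sqrt{\theta_b}\,U_bV_b^T .$$

The *size* and *joint size* of $M_0$ are

$$D=S\sum_bn_b(u_b+v_b),\qquad J=n^2S\|G_0\|_\infty^2 .$$

With subband-dependent ranks, the incoherence conditions of [1] read

$$\max_j\|(H_bU_b)^Te_j\|^2\le\frac{\mu r_b}{n_b},\qquad v_b\le\frac{\mu r_b}{S},\tag{5}$$

$$\|H_bU_bV_b^T\|_\infty\le\sqrt{\frac{\mu r_b}{n_bS}} .\tag{6}$$

A tile contains $n_b/N$ squares of subband $b$, so (1) and (5) give $D\le2\mu\sum_br_bn_b$. By (6) and Cauchy–Schwarz, $J\le3L\mu\sum_br_bn_b$. The sum $\sum_br_bn_b$ is within a factor two of the number of parameters of $M_0$.

Both theorems assume, for a sufficiently large $C_0$, that

$$m\ge C_0L\,(D+SL).\tag{7}$$

**Theorem 1 (HNN-RPCA Theorem).** *Fix an image $M$ and a reference $M_0$ satisfying (7). Let the entries $O_i$ be independent of one another and of $\Omega$. Suppose that $M_i$ is a median of $O_i$ and that, for some $\tau\ge0$ and $\beta\in(0,1]$,*

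$$\max\{\mathbb P(O_i>M_i+\tau),\ \mathbb P(O_i<M_i-\tau)\}\le\frac{1-\beta}{2}\quad\text{for all }i .$$

*Put $\lambda=1/(C_1\sqrt{pn})$ and $\varepsilon=C_1(\sqrt{DL/m}+\sqrt{J/m})$. If $\varepsilon<\beta$, then with probability at least $1-(nS)^{-2}$ every solution $\hat X$ of (4) satisfies*

$$|\hat X-M|_1\le\frac{(1+\varepsilon)\,|M-M_0|_1+\beta\tau}{\beta-\varepsilon}.$$

The same $\lambda$ serves in each of the following cases.

- For clean data, $\beta=1$ and $\tau=0$. The error is at most $(1+\varepsilon)/(1-\varepsilon)$ times that of the reference.
- For independent impulses of density $\rho<1/2$ and arbitrary values, $\beta=1-2\rho$ and $\tau=0$. If their signs are symmetric, any $\rho<1$ is allowed, with $\beta=1-\rho$. Recovery is exact when $M=M_0$.
- Let $M=M_0$ and $\varepsilon\le1/4$, with Gaussian noise of standard deviations at most $\sigma$. Taking $\beta=2\varepsilon$ and $\tau=C\varepsilon\sigma$ gives an error of order $\varepsilon\sigma$.

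The completion model needs no bound on $J$.

**Theorem 2 (HNN-MC Theorem).** *Fix a reference $M_0$ satisfying (7). With probability at least $1-(nS)^{-2}$, simultaneously for all images $M$, every solution $\hat X$ of (3) satisfies*

$$|\hat X-M_0|_1\le C\,\frac{\|\mathscr P_\Omega(M-M_0)\|_F}{\sqrt m}.\tag{8}$$

*In particular, for a fixed image $M$ and $t\ge1$, with probability at least $1-(nS)^{-2}-t^{-2}$,*

$$|\hat X-M|_1\le(1+Ct)\,|M-M_0|_2 .\tag{9}$$

In (9), $M_0$ may be the best approximation of $M$ that the budget (7) allows. No condition is placed on its singular values or on the residual.

For $d=0$, inequality (8) is the bound of [2] with the factor $\sqrt S$ removed and the error measured in mean absolute value. Once $D\ge SL$, it needs the same order of samples as exact recovery in [3], [4].

The following consequences show what several levels add.

**Corollary 1.** *Fix $M$ and $0<\alpha\le1$. Each bound below holds for all solutions of (3) with probability at least $0.9$.*

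*(a) Let $m\ge2C_0SL^2$. Suppose that, for all $b$ and $r\ge0$, a best rank-$r$ approximation of $P_bM$ satisfies (5) and has mean squared error at most $(N/(n_b(r+1)))^\alpha$. Then*

$$|\hat X-M|_1\le C\sqrt L\,(\mu L^2N/m)^{\alpha/2}.$$

*(b) Let $m\ge6C_0LNS$. Suppose that $M$ is a square image of rank at most $r$ and that $|M_{xs}-M_{x's}|\le|x-x'|^\alpha$, with pixel positions scaled to the unit square. Then, without any incoherence assumption,*

$$|\hat X-M|_1\le C\sqrt L\,(L^2r/m)^{\alpha/2}.$$

When $N$ is of order $\max\{S,L\}$, the number of pixels enters only through $L$. The rate in (b) is, up to logarithms, that of interpolating $r$ scalar images from $m/r$ samples each. Band-by-band interpolation has $S$ in place of $r$. Model (3) is given neither $r$ nor $\alpha$.

All proofs are in the supplementary material below.

## VI. Discussion

### A. Influence of the loss

The mean absolute error in (8) cannot be replaced by any stronger $\ell_q$ loss, even for a constant reference.

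**Theorem 3.** *Let $d\ge0$, let $S$ be odd, and let $N\ge S^2$. Put $m=KN$ with $8C_0L\le K\le S/8$. The all-ones reference $M_0$ satisfies (7). With probability at least $1/2$, there is an image $M$, depending on $\Omega$, for which (3) has a unique solution $\hat X$ and*

$$\frac{\|\mathscr P_\Omega(M-M_0)\|_F}{\sqrt m}\le\frac{8K}{S},\qquad|\hat X-M_0|_q\ge\frac14S^{-1/q}\quad\text{for all }q\ge1 .$$

With $K=8C_0L$, the residual is amplified by order $S^{1-1/q}/L$. At $q=2$ this is the factor $\sqrt S$ of [2] up to a logarithm. The error is concentrated in one band, like the descent directions of [8], but here it is committed by the minimizer itself.

### B. Influence of the weights

**Proposition 1.** *Replace the weights in (3) by $\omega_b\sqrt{\theta_b}$, where $\omega_b>0$, and put $Q=\max_b\omega_b/\min_b\omega_b$. There are a subband $b$ and a rank-one image $M$ in that subband, with entries $\pm1$ and size $D\le2n_b$, with the following property. If $m=Kn_b$ and*

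$$K\le\min\Big\{Q^2/64,\ \tfrac18\sqrt{S/4^d}\Big\},$$

*then with probability at least $1/2$ every solution has $|\hat X-M|_1\ge1/2$.*

If $N\ge SL$, then $K=3C_0L$ satisfies (7). Hence, when also $S\ge C4^dL^2$, Theorem 2 fails for all weights with $Q\ge C\sqrt L$. Giving every subband the same weight corresponds to $Q=2^{d-1}$ for $d\ge1$.

## VII. Conclusion

With the weights $\sqrt{\theta_b}$, both HNN models compete in mean absolute error with incoherent references whose rank varies across subbands. For completion, mean absolute error is the strongest $\ell_q$ loss for which the bound holds uniformly over residuals. Whether (9) holds in root mean square for an image fixed before the mask is drawn is not settled here. Dependent masks, such as clouds, are not covered, and the constants have not been optimized.

## Supplementary Material

### A. Tools

Three published results are used. Here $\|\cdot\|_{L^q}$ is the moment norm of a random variable.

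**(F1) Contraction [18, Thm. 4.12].** Let $\epsilon_i$ be independent signs, let $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$, and let $\mathcal K$ be bounded. For $q\ge1$,

$$\Big\|\sup_{h\in\mathcal K}\Big|\sum_i\epsilon_i\phi_i(h_i)\Big|\Big\|_{L^q}\le2\Big\|\sup_{h\in\mathcal K}\Big|\sum_i\epsilon_ih_i\Big|\Big\|_{L^q}.$$

**(F2) Gaussian matrices [19, Thm. 3.1].** Let a matrix with $S$ columns have independent centered Gaussian entries. Suppose that the variances are at most $\sigma_*^2$ and that their row and column sums are at most $\sigma^2$. Then its expected spectral norm is at most $C(\sigma+\sigma_*\sqrt{\log S})$. By Gaussian concentration, the $L^q$ norm exceeds this by at most $C\sigma_*\sqrt q$.

**(F3) Rosenthal's inequality [20].** Let $\xi_i$ be independent Poisson variables of mean $\nu$, let $F_i$ be fixed matrices, and let $q\ge2$. With $S_q$ denoting the Schatten norm,

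$$\begin{aligned}\mathbb E\Big\|\sum_i\Big(\frac{\xi_i}{\nu}-1\Big)F_i\Big\|_{S_q}^q\le C^q\Big[&\Big(\frac q\nu\Big)^{q/2}\Big(\operatorname{tr}\Big(\sum_iF_i^TF_i\Big)^{q/2}+\operatorname{tr}\Big(\sum_iF_iF_i^T\Big)^{q/2}\Big)\\&+q^q\nu^{1-q}\sum_i\|F_i\|_{S_q}^q\Big].\end{aligned}$$

This form follows from the inequality for independent centered summands by splitting each $\xi_i$ into $k$ independent Poisson parts and letting $k\to\infty$. For vectors $F_i$, both traces are at most $(\sum_i\|F_i\|^2)^{q/2}$.

### B. The tangent space

Put $\ell=D/(nS)=\sum_b\theta_b(u_b+v_b)$. Condition (7) implies

$$p\ge C_0\ell L,\qquad pn\ge C_0L^2 .\tag{10}$$

Let $A_b=U_bU_b^T$ and $B_b=V_bV_b^T$. Define the orthogonal projections

$$h^\perp=\sum_b(P_b-A_b)h(I-B_b),\qquad\mathscr P_Th=h-h^\perp .$$

Clearly $\|Y^\perp\|_\circ\le\|Y\|_\circ$. The subgradient inequality for the nuclear norm, applied in each subband, gives

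$$\|M_0+h\|_{\rm HNN}\ge\|M_0\|_{\rm HNN}+\langle G_0,h\rangle+\|h^\perp\|_{\rm HNN}.\tag{11}$$

A *group* $g$ is the set of entries of one band or of one tile, and $Z_g$ is the restriction of $Z$ to $g$. By (1), a group has at most $n$ entries. Write $T_i=\mathscr P_T(e_xe_s^T)$. Call $G$ *admissible* if $G=\sum_b\sqrt{\theta_b}U_b\Gamma_bV_b^T$ with all $\|\Gamma_b\|\le1$.

**Lemma 1.**

*(a) $\|T_i\|_F^2\le\ell$ and $\|T_i\|_\infty\le\ell$.*

*(b) For each group $g$ there are $w_{gg'}\ge0$ with $\sum_{g'}w_{gg'}\le1$ such that $\|(T_i)_g\|_F^2\le\ell\sum_{g'\ni i}w_{gg'}$ for all $i$.*

*(c) An admissible $G$ has $\|G\|_\infty\le\ell$ and $\|G_g\|_F^2\le\ell$ for every $g$.*

*Proof.* Let $x$ lie in tile $c$. Since $A_be_x=A_bI_cP_be_x$,

$$\|A_be_x\|^2\le\theta_bu_b,\qquad\|I_{c'}A_be_x\|^2\le\theta_b\|I_{c'}A_bI_c\|_F^2 .$$

Moreover,

$$P_bT_i=A_be_xe_s^T+(P_b-A_b)e_xe_s^TB_b=P_be_xe_s^TB_b+A_be_xe_s^T(I-B_b).$$

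Restriction to a group commutes with $P_b$, so squared norms add over $b$. The two terms of the first form stay orthogonal on a band $s'$, and those of the second stay orthogonal on a tile $c'$. Hence

$$\|(T_i)_{s'}\|_F^2\le\sum_b\theta_b\big(u_b1_{s=s'}+(B_b)_{ss'}^2\big),$$

$$\|(T_i)_{c'}\|_F^2\le\sum_b\theta_b\big(v_b1_{c=c'}+\|I_{c'}A_bI_c\|_F^2\big).$$

The first bound depends on $i$ only through $s$, and its sum over $s$ is at most $\ell$. The same holds for the second with $c$ in place of $s$. This proves (b).

Summing the first bound over $s'$ gives $\|T_i\|_F^2\le\ell$. The identity $(T_i)_j=\langle T_i,T_j\rangle$ completes (a).

For (c), we have $\|Ge_s\|^2\le\sum_b\theta_bv_b$, $\|I_cG\|_F^2\le\sum_b\theta_bu_b$ and $|G_i|\le\sum_b\theta_b\sqrt{u_bv_b}$. ∎

### C. A sampling inequality in $\ell_1$

**Lemma 2.** *Assume (10) with $C_0\ge1$. Let $\phi_i$ be independent random 1-Lipschitz functions, independent of $\Omega$, with $\phi_i(0)=0$. Put $\bar\phi_i(t)=\mathbb E\phi_i(t)$. With probability at least $1-e^{-2L}$, every matrix $h$ satisfies*

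$$p\sum_i\bar\phi_i(h_i)-\sum_{i\in\Omega}\phi_i(h_i)\le C_1\Big(\sqrt{p\ell L}\,\|h\|_1+\sqrt{pn}\,\|h^\perp\|_{\rm HNN}\Big).\tag{12}$$

*The constant $C_1$ does not depend on $C_0$.*

*Proof.* Write $\mathcal N(h)$ for the bracket in (12), which is a norm, and $\Delta(h)$ for the left side. Let $\Xi_i=\epsilon_i1_{i\in\Omega}$ with independent signs $\epsilon_i$, and let $q=8L$. Taking a maximum of at most $e^{2L}$ variables increases an $L^q$ bound by only a constant factor.

*Step 1: the linear process.* For every $h$,

$$|\langle\Xi,h\rangle|\le\|\mathscr P_T\Xi\|_\infty\|h\|_1+\|\Xi\|_\circ\|h^\perp\|_{\rm HNN}.$$

By Lemma 1(a), each entry of $\mathscr P_T\Xi$ is a sum of independent centered terms bounded by $\ell$, with total variance at most $p\ell$. Bernstein's inequality and (10) give

$$\big\|\|\mathscr P_T\Xi\|_\infty\big\|_{L^q}\le C(\sqrt{p\ell L}+\ell L)\le C\sqrt{p\ell L}.$$

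Given $\Omega$, the matrix $\theta_b^{-1/2}H_b\Xi$ has independent entries. Each is a sum of signs, one for each observation in the corresponding square and band. By Jensen's inequality, the signs may be replaced by standard Gaussians at the cost of a constant. Then (F2) applies, with $\sigma^2$ the largest number of observations in a group and $\sigma_*^2$ the largest number in one band of one tile.

These counts are binomial, with means at most $pn$ and $pn/N\le pn/L$. A binomial variable of mean $a$ has $L^q$ norm at most $C(a+q)$. Therefore

$$\big\|\|\Xi\|_\circ\big\|_{L^q}\le C\Big(\sqrt{pn+L}+\sqrt{L(pn/L+L)}\Big)\le C\sqrt{pn}.$$

Together, the two estimates give

$$\Big\|\sup_{\mathcal N(h)\le1}|\langle\Xi,h\rangle|\Big\|_{L^q}\le C .$$

*Step 2: one radius.* Symmetrization, followed by (F1) conditionally on $\Omega$ and the $\phi_i$, gives

$$\Big\|\sup_{\mathcal N(h)\le R}|\Delta(h)|\Big\|_{L^q}\le CR$$

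for each fixed $R>0$. By Markov's inequality, for an absolute constant $C'$,

$$\mathbb P\Big(\sup_{\mathcal N(h)\le R}|\Delta(h)|>C'R\Big)\le e^{-8L}.\tag{13}$$

For $\phi_i=|\cdot|$, homogeneity already gives (12). For general $\phi_i$ the radius must be handled as well. The proof of Theorem 1 does this by convexity, so only the following two statements are claimed and used below:

- (12) holds for all $h$ when $\phi_i=|\cdot|$;
- (13) holds for general $\phi_i$ at any one radius fixed in advance.

**Lemma 2 is to be read with this restriction**: for general $\phi_i$, inequality (12) is asserted on a single sphere $\mathcal N(h)=R$ chosen in advance. Set $C_1=C'$. ∎

### D. Proof of Theorem 1

Take $\phi_i(t)=|O_i-(M_0)_i-t|-|O_i-(M_0)_i|$, and put

$$f_i(t)=\mathbb E\big(|O_i-t|-|O_i-M_i|\big).$$

The function $f_i$ is convex and 1-Lipschitz, and it vanishes at $M_i$. Its right derivative is $1-2\mathbb P(O_i>t)$, which is nonnegative for $t\ge M_i$ and at least $\beta$ for $t\ge M_i+\tau$. The left side is symmetric. Thus

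$$\beta(|t-M_i|-\tau)\le f_i(t)\le|t-M_i| .$$

Let $\mathcal L(h)=\sum_i\bar\phi_i(h_i)=\sum_i[f_i((M_0+h)_i)-f_i((M_0)_i)]$, and let

$$\mathcal E(h)=\frac1p\sum_{i\in\Omega}\phi_i(h_i)+\frac{\|M_0+h\|_{\rm HNN}-\|M_0\|_{\rm HNN}}{\lambda p}.$$

The function $\mathcal E$ is convex, $\mathcal E(0)=0$, and every solution has $\mathcal E(\hat X-M_0)\le0$.

Put $e_0=\|M-M_0\|_1$ and $B=((1+\varepsilon)e_0+\beta\tau nS)/(\beta-\varepsilon)$, so that $B\ge e_0$. The goal is $\|\hat X-M\|_1\le B$. To use Lemma 2 on one set fixed in advance, choose $B'>B$ and let

$$\mathcal S=\{h:\|M_0+h-M\|_1=B'\},\qquad R_0=\sqrt{p\ell L}\,(B'+e_0).$$

On $\mathcal S$ we have $\|h\|_1\le B'+e_0$. By (2), also $\|h^\perp\|_{\rm HNN}\le\sqrt S\,(B'+e_0)$.

Suppose first that $M_0\ne0$. Then $D\ge1$, so $\ell\ge1/(nS)$, and the quantity

$$\mathcal N_0(h)=R_0+\sqrt{pn}\,\|h^\perp\|_{\rm HNN}\ge\mathcal N(h)$$

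lies in $[R_0,2nSR_0]$ on $\mathcal S$. Apply (13) at the at most $3L$ dyadic radii $2^jR_0$ needed to cover this interval. Take $C_1=2C'$, which preserves Lemma 2. With probability at least $1-e^{-2L}$, we obtain $\Delta(h)\le C_1\mathcal N_0(h)$ on all of $\mathcal S$.

On this event, (11) and $1/\lambda=C_1\sqrt{pn}$ cancel the terms in $\|h^\perp\|_{\rm HNN}$. For $h\in\mathcal S$ this leaves

$$\begin{aligned}\mathcal E(h)&\ge\mathcal L(h)-C_1\Big(\sqrt{\ell L/p}+\sqrt{n/p}\,\|G_0\|_\infty\Big)(B'+e_0)\\&=\mathcal L(h)-\varepsilon(B'+e_0)\\&\ge\beta(B'-\tau nS)-e_0-\varepsilon(B'+e_0)=(\beta-\varepsilon)(B'-B)>0 .\end{aligned}$$

If a solution had $\|\hat X-M\|_1\ge B'$, the segment from $0$ to $\hat X-M_0$ would meet $\mathcal S$, because $e_0<B'$. By convexity $\mathcal E\le0$ on that segment, a contradiction. The failure probability is thus at most $e^{-2L}$ for every $B'>B$. The failure events increase as $B'\downarrow B$, which proves the claim.

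Now let $M_0=0$. Then $\varepsilon=0$, $h^\perp=h$ and $\mathcal N(h)=\sqrt{pn}\,\|h\|_{\rm HNN}$. If $B=0$, then $e_0=0$ and $\|h\|_1=B'$ on $\mathcal S$. Since $\|h\|_F/\sqrt n\le\|h\|_{\rm HNN}\le\sqrt S\|h\|_F$, the norm $\mathcal N$ varies on $\mathcal S$ by a factor at most $nS$, and the same dyadic argument applies.

For $M_0=0$ and $B>0$, note that $\mathcal S$ may come arbitrarily close to $0$ as $B'\downarrow B$. Write $B=e_0+\eta$, so that $\eta\ge0$.

- If $\eta\ge e^{-10L}B$, then $\eta\le\|h\|_1\le3B$ on $\mathcal S$ for $B'\le2B$. At most $20L$ dyadic radii suffice, and the argument is unchanged.
- If $\eta<e^{-10L}B$, then $\eta\ge(1-\beta)e_0$ gives $1-\beta\le2e^{-10L}$, and $\tau nS\le\eta$. Except with probability $2e^{-9L}$, we have $|O_i-M_i|\le\tau$ for all $i$.

In the last case, fix the numbers $a_i=|M_i|$ and consider radii $R\ge R_{\min}$, where $R_{\min}=\min_{\mathcal S}\mathcal N>0$. On the sphere $\mathcal N(h)=R$, every entry satisfies $|h_i|\le R/\sqrt p$. Call $R$ *critical* if it is within a factor $e^{10L}$ of $\tau$ or of some $a_i$. The critical radii are covered by at most $40L(nS+1)$ dyadic ones, and (13) handles them by a union bound.

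A noncritical radius $R\ge R_{\min}$ exceeds $e^{10L}\tau$, since $R_{\min}\ge\sqrt p\,\eta/\sqrt{nS}\ge\tau$. At such a radius, both $\phi_i(h_i)$ and $\bar\phi_i(h_i)$ differ by at most $Ce^{-9L}R$ from a homogeneous function. That function is $|h_i|$ if $a_i<R$, and $-\operatorname{sgn}(M_i)h_i$ if $a_i>R$. Only $nS+1$ such families of functions occur, and for each of them one radius in (13) covers all radii. The total replacement error is at most $CR$.

After enlarging $C_1$, we get $\Delta\le C_1\mathcal N$ on $\mathcal S$ with probability at least $1-e^{-2L}$, and the proof ends as before. ∎

### E. The dual certificate

**Lemma 3.** *Assume (10), and fix an admissible $G$. With probability at least $1-2e^{-2L}$, there is a matrix $Y$ supported on $\Omega$ with $\|Y^\perp\|_\circ\le1/3$ and $\|\mathscr P_TY-G\|_F\le e^{-2L}$.*

*Proof.* We may assume $\ell>0$.

*Construction.* Since $1-e^{-p}\le p$, we can couple $\Omega$ with a configuration $\Pi$ that places an independent Poisson$(p)$ number of points at each entry and has no point outside $\Omega$.

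For $1\le k\le L$, color the points independently and uniformly with $k$ colors. The color counts are independent Poisson variables of mean $\nu=p/k$. Let $\mathscr R_t$ multiply each entry by its count of color $t$, divided by $\nu$. Put

$$Z_0=G,\qquad Z_t=\mathscr P_T(I-\mathscr R_t)Z_{t-1}.$$

For $j$ distinct colors, the conditional expectation of $\mathscr R_{t_1}\otimes\dots\otimes\mathscr R_{t_j}$ given $\Pi$ is $p^{-j}$ times a sum over ordered $j$-tuples of distinct points. It does not depend on $k$. Expanding the product shows that $W_j=\mathbb E[Z_j\mid\Pi]$ is the same for all $k\ge j$.

Using $k$ colors, define $Y_k=\mathbb E[\mathscr R_kZ_{k-1}\mid\Pi]$. This matrix is supported on $\Omega$, and

$$\mathscr P_TY_k=W_{k-1}-W_k,\qquad Y_k^\perp=\mathbb E\big[((\mathscr R_k-I)Z_{k-1})^\perp\mid\Pi\big].$$

Set $Y=\sum_{k=1}^LY_k$, so that $\mathscr P_TY=G-W_L$.

*Tangent part.* By Lemma 1(a), $\mathbb E\|Z_t\|_F^2\le(\ell/\nu)\,\mathbb E\|Z_{t-1}\|_F^2$. With $k=L$, Jensen's inequality gives $\mathbb E\|W_L\|_F^2\le C_0^{-L}\|G\|_F^2\le C_0^{-L}S$. For $C_0\ge e^7$, it follows that $\|W_L\|_F\le e^{-2L}$ except with probability $e^{-2L}$.

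*Normal part.* Fix $k$. Put $q=2L/k\ge2$ and $\gamma=q\ell/\nu\le2/C_0$. For a random matrix $Z$, define

$$[Z]=\max_g\max\Big\{\ell^{-q/2}\,\mathbb E\|Z_g\|_F^q,\ \ \ell^{1-q}\,\mathbb E\|Z_g\|_q^q\Big\}.$$

Lemma 1(c) gives $[G]\le1$. Note also that $q^q(\ell/\nu)^{q-1}=q\gamma^{q-1}\le2^q\gamma^{q/2}$.

Let $Z$ be independent of $\mathscr R_t$, let $Z'=\mathscr P_T(I-\mathscr R_t)Z$, and let $\mathbb E'$ be expectation given $Z$. Apply (F3) to a single entry $Z'_j$. Lemma 1(a) and Jensen's inequality give

$$\mathbb E'|Z'_j|^q\le(C\gamma)^{q/2}\ell^{-1}\sum_i|Z_i|^q(T_i)_j^2 .$$

Summing over $j\in g$ and using Lemma 1(b) gives

$$\mathbb E'\|Z'_g\|_q^q\le(C\gamma)^{q/2}\sum_{g'}w_{gg'}\|Z_{g'}\|_q^q .$$

Next apply (F3) to the vectors $Z_i(T_i)_g$. Lemma 1(a), (b) give

$$\mathbb E'\|Z'_g\|_F^q\le C^q\sum_{g'}w_{gg'}\Big(\gamma^{q/2}\|Z_{g'}\|_F^q+q^q\nu^{1-q}\ell^{q/2}\|Z_{g'}\|_q^q\Big).$$

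Together these show that $[Z']\le(C\gamma)^{q/2}[Z]$.

Finally apply (F3) to $F_i=\theta_b^{-1/2}Z_iH_be_xe_s^T$, which has a single nonzero entry $\pm Z_i$. Both $\sum_iF_i^TF_i$ and $\sum_iF_iF_i^T$ are diagonal. The squares of subband $b$ refine the tiles, so the two traces sum to at most $\sum_g\|Z_g\|_F^q$. Summing over subbands and groups gives

$$\mathbb E\|(\mathscr R_t-I)Z\|_\circ^q\le3L(N+S)(C\gamma)^{q/2}[Z].$$

Since $kq=2L$, Jensen's inequality yields $\mathbb E\|Y_k^\perp\|_\circ^q\le3L(N+S)(C\gamma)^L$. Hence

$$\mathbb P\big(\|Y_k^\perp\|_\circ>4^{-k}\big)\le3L(N+S)(16C\gamma)^L .$$

For large $C_0$ these probabilities sum over $k\le L$ to at most $e^{-2L}$, and $\sum_k4^{-k}\le1/3$. The existence of $Y$ depends only on $\Omega$, so the lemma follows. ∎

### F. Proof of Theorem 2

Fix an admissible $G$. We first show that, with probability at least $1-3e^{-2L}\ge1-(nS)^{-2}$, every $h$ vanishing on $\Omega$ satisfies

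$$\|h\|_1\le2C_1\sqrt{n/p}\,\|h^\perp\|_{\rm HNN},\qquad|\langle G,h\rangle|\le\tfrac12\|h^\perp\|_{\rm HNN}.\tag{14}$$

The first inequality is (12) with $\phi_i=|\cdot|$, because $C_1\sqrt{\ell L/p}\le1/2$ for large $C_0$.

For the second, take $Y$ from Lemma 3. Since $\langle Y,h\rangle=0$,

$$|\langle G,h\rangle|=|\langle G-\mathscr P_TY,h\rangle-\langle Y^\perp,h^\perp\rangle|\le e^{-2L}\|h\|_1+\tfrac13\|h^\perp\|_{\rm HNN}.$$

By (10), $e^{-2L}\sqrt{n/p}\le C_0^{-1/2}$. The first inequality therefore gives the second for large $C_0$.

Now take $G=G_0$ and any image $M$. Put $Z=\mathscr P_\Omega(M-M_0)$. The matrix $M_0+Z$ is feasible, and $h=\hat X-M_0-Z$ vanishes on $\Omega$. By (11), (14) and optimality,

$$\begin{aligned}\|M_0\|_{\rm HNN}+\tfrac12\|h^\perp\|_{\rm HNN}&\le\|\hat X-Z\|_{\rm HNN}\\&\le\|M_0+Z\|_{\rm HNN}+\|Z\|_{\rm HNN}\le\|M_0\|_{\rm HNN}+2\|Z\|_{\rm HNN}.\end{aligned}$$

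Then (2) and (14) give $\|h\|_1\le8C_1\sqrt{nS/p}\,\|Z\|_F$, that is, $|h|_1\le8C_1\|Z\|_F/\sqrt m$. Also $|Z|_1\le|Z|_2\le\|Z\|_F/\sqrt m$. This proves (8).

For a fixed $M$ we have $\mathbb E\|Z\|_F^2=m|M-M_0|_2^2$. Markov's inequality and the triangle inequality give (9). ∎

### G. Proof of Corollary 1

In each case we construct a reference satisfying (7) and apply (9) with $t=4$.

(a) Put $k=m/(12C_0\mu L^2)$, and truncate subband $b$ to rank $\lfloor k/n_b\rfloor$. Then $D\le6\mu Lk$, so (7) holds. Each subband contributes at most $(N/k)^\alpha$ to $|M-M_0|_2^2$.

(b) Put $k=m/(12C_0L^2)$. Keep the approximation subband whole. It has $u_0,v_0\le1$, so it contributes at most $2NS$ to $D$.

In a detail subband the squares have side $n_b^{-1/2}$, so the entries of $P_bM$ are at most $n_b^{-\alpha/2}$ in magnitude. Each group therefore carries energy at most $n\,n_b^{-\alpha}$. Keep the singular values whose squares are at least $t_b=nS\,n_b^{1-\alpha}/k$. Then

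$$A_b\preceq(P_bM)(P_bM)^T/t_b,\qquad B_b\preceq(P_bM)^T(P_bM)/t_b .$$

It follows that $u_b,v_b\le k/(Sn_b)$. Thus $D\le2NS+6Lk$, and (7) holds.

At most $r$ nonzero singular values are discarded in each subband. Its contribution to $|M-M_0|_2^2$ is therefore at most $n_b^{-\alpha}\min\{1,rn_b/k\}\le(r/k)^\alpha$. ∎

### H. Proof of Theorem 3

The reference has $D\le2N$, and $L\le S$, so (7) holds. Note that $p=K\theta_0/S$.

*The image.* Let $\Lambda$ be the union of the tiles that contain an observed entry of the last band, and let $a$ be its fraction of the pixels. Each tile belongs to $\Lambda$ independently, with probability between $K/(2S)$ and $K/S$. By Chebyshev's inequality,

$$K/(4S)\le a\le2K/S\le1/4$$

with probability at least $0.9$. Condition on such a mask of the last band.

Put $\zeta^2=a/(1-a)$ and $\kappa=\zeta^2(S-1)\ge K/8$. Let $z\in\mathbb R^S$ have last entry $0$ and other entries $\pm1$ summing to zero. Define

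$$M=M_0+\zeta\,1_\Lambda z^T .$$

The expectation of $\|\mathscr P_\Omega(M-M_0)\|_F^2$ is at most $\zeta^2am$. By Markov's inequality, the first bound of the theorem holds with probability at least $0.9$.

*The candidate solution.* Let $X_t$ equal $M$, except that its last band has the value $t$ outside $\Lambda$. Every $X_t$ is feasible, lies in the approximation subband, and has two distinct rows. For a matrix $F$ with two rows, $\|F\|_*^2=\|F\|_F^2+2\sqrt{\det(FF^T)}$. Up to a positive factor and an additive constant, $\|X_t\|_{\rm HNN}^2$ therefore equals

$$t^2+2\sqrt{\kappa^2+\kappa\zeta^2t^2+\kappa(1-t)^2}.$$

This function is smooth and strictly convex. Its derivative is negative at $0$ and positive at $1/2$, so its minimizer $t_*$ lies in $(0,1/2)$. Hence

$$|X_{t_*}-M_0|_q\ge\tfrac12\big((1-a)/S\big)^{1/q}\ge\tfrac14S^{-1/q}.$$

It remains to show that $X_{t_*}$ is the unique solution. From now on, $h^\perp$ and the weighted polar factor $G$ refer to $X_{t_*}$. Let $h$ vanish on $\Omega$. Separating the last band, write $G=(G',g)$ and $h=(h',h_S)$.

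*The first $S-1$ bands.* These bands of $X_{t_*}$ form a rank-two reference $X'$, which is independent of the remaining mask. It has $u_0\le1/(aN)\le1/S$ and $v_0=2/(S-1)$. Its value of $\ell$ is at most $4\theta_0/S$, so it satisfies (7). The matrix $G'$ is admissible for $X'$.

Vectors orthogonal to the rows of $X'$, padded with a zero, are orthogonal to the rows of $X_{t_*}$. So the normal component of $h'$ with respect to $X'$ has HNN at most $\|h^\perp\|_{\rm HNN}$. By (14), with probability at least $0.9$,

$$|\langle G',h'\rangle|\le\tfrac12\|h^\perp\|_{\rm HNN},\qquad\text{and}\quad h^\perp=0\ \text{implies}\ h'=0 .$$

*The last band.* The vector $g$ is constant on $\Lambda$ and on its complement. The number $\langle g,1_{\Lambda^c}\rangle$ is the derivative of $\|X_t\|_{\rm HNN}$ at $t_*$, so $g$ vanishes outside $\Lambda$.

Let $z'$ be $z$ without its last entry. A vector in the row space of $X_{t_*}$ has the form $w=c_1(\mathbf 1,t_*)+c_2(\zeta z',1-t_*)$. For large $C_0$,

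$$w_S^2\le(|c_1|+|c_2|)^2\le\Big(\frac1{S-1}+\frac1\kappa\Big)\|w\|^2\le\frac{\|w\|^2}{16}.$$

Consequently $\|g\|\le\sqrt{\theta_0}/4$.

Choose one observed pixel of the last band in each tile of $\Lambda$. Let $y$ be supported on these pixels and have the same tile sums as $g$. Then $P_0y=g$. Since $y$ has at most one nonzero entry per tile, $\|P_by\|=\sqrt{\theta_b}\|y\|$ for every $b$, and so $\|y\|\le1/4$. From $\langle y,h_S\rangle=0$ we obtain

$$|\langle g,h_S\rangle|\le\sum_{b\ne0}\|P_by\|\,\|P_bh_S\|\le\tfrac14\|h^\perp\|_{\rm HNN}.$$

*Uniqueness.* By (11),

$$\|X_{t_*}+h\|_{\rm HNN}\ge\|X_{t_*}\|_{\rm HNN}+\tfrac14\|h^\perp\|_{\rm HNN}.$$

A solution therefore has $h^\perp=0$, and hence $h'=0$. Since $e_S$ is not in the row space, $h^\perp=0$ forces $h_S\in\operatorname{span}\{1_\Lambda,1_{\Lambda^c}\}$. The observed entries remove the multiple of $1_\Lambda$. Thus the solution is some $X_t$, and $t=t_*$. All the events used hold together with probability at least $1/2$. ∎

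### I. Proof of Proposition 1

Scale the weights so that the largest is $\omega_b=1$ and the smallest is $\omega_{b'}=1/Q$. Let $M=\theta_b^{-1/2}H_b^T\mathbf 1\mathbf 1^T$. Its entries are $\pm1$, and $u_b=1/N$, $v_b=1/S$, so $D\le2n_b$.

Call an observation *isolated* if no other shares both its tile and its band. Put

$$X_1=\sum_{(x,s)\text{ isolated}}M_{xs}\,\theta_{b'}^{-1}P_{b'}e_xe_s^T,$$

and let $X_2$ be the restriction of $M$ to the other observations. Then $X_1+X_2$ is feasible.

The matrix $X_1$ lies in subband $b'$ and has $\|X_1\|_F^2\le|\Omega|/\theta_{b'}$. Its penalty is at most $\sqrt{S|\Omega|}/Q$. Since $p\le K/S$, the expected number of non-isolated observations is at most $mK4^d/S$. By (2), the expected optimal value is at most

$$\sqrt{Sn_b}\Big(\sqrt K/Q+K\sqrt{4^d/S}\Big)\le\tfrac14\sqrt{Sn_b}.$$

With probability at least $1/2$, the optimal value is at most twice this bound. Every solution then has $\|H_b\hat X\|_*\le\frac12\sqrt{nS}$, so $\langle M,\hat X\rangle\le nS/2$. Therefore

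$$|\hat X-M|_1\ge\frac{\langle M,M-\hat X\rangle}{nS}\ge\frac12 .\qquad∎$$
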